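# Which decision makers can a computed Pareto front serve? An integrability dichotomy in nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A posteriori methods compute a list of points before preferences are known, expecting that the decision maker will later find a satisfactory point in it. We determine when this can be guaranteed, in a first-order sense, for nonconvex problems with $n$ variables and $q$ objectives that have bounded Hessians and increase radially outside a ball. A decision maker is described by Lipschitz continuous rates of substitution between the objectives. Given a bound on their Lipschitz constant, a trust-region algorithm computes one list of nondominated points that serves, to accuracy $\varepsilon$, every decision maker with integrable rates. It uses $O(\varepsilon^{-(q+1)})$ evaluations, independently of $n$. For two objectives, all rates are integrable. Conversely, for any continuously differentiable rates that are not integrable, there is a fixed accuracy at which every randomized algorithm needs $2^{\Omega(n)}$ evaluations, even if it knows the rates. We also show that, for two objectives, the gaps in a sequence of approximately Pareto critical points can be closed at a cost independent of $n$, either in the objective values or in the trade-off multipliers. Closing both in the same sequence is always possible, but requires $2^{\Omega(n)}$ evaluations in the worst case.

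**Keywords** Multiobjective optimization · Pareto front · Trust-region methods · Evaluation complexity · Integrability

## 1 Introduction

When several objectives conflict, an optimization algorithm cannot choose the solution by itself. In the a posteriori approach, it returns a list of alternatives and leaves the choice to a decision maker. The list should therefore be complete: whatever preferences are revealed later, it should contain a point that suits them.

For strongly convex objectives, the Pareto set is parametrized by weights. It can be traced by path following [3], and a preference function can be optimized over it [17]. For nonconvex objectives, continuation methods follow branches of Pareto critical points [11], while list-based methods improve many points together. Mohammadi and Custódio [14] proposed a trust-region method of the latter kind, MOTR, which moves towards the extreme points of the front and uses middle points to reduce its largest gaps. Their analysis gives Pareto criticality along linked sequences. It leaves open whether the gaps can be closed, and in which sense the list can be complete.

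Later work bounds the number of iterations needed to make a whole list $\varepsilon$-critical, by $O(\varepsilon^{-2q})$ for front descent [13] and by $O(\varepsilon^{-q(p+1)/p})$ with models of order $p$ [7]. These bounds concern the quality of the points that are kept, rather than the presence of the points that will be needed. The lower bounds of [19] concern a single critical point and are polynomial in $1/\varepsilon$.

Since global optimality is out of reach for nonconvex problems, we judge completeness by a local test. As in interactive methods [10], a decision maker is described by the rates at which they would exchange one objective for another, and these rates depend on the current objective values. A point is *acceptable* if, at these rates, no direction gives a first-order improvement. Under our assumptions, the Pareto critical set contains an acceptable point for every decision maker. We ask whether a computable list can do the same.

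For problems with bounded Hessians whose objectives increase radially outside a ball, the answer is governed by the integrability condition of utility theory [8, 20], which requires the rates to have indifference surfaces.

- One list, computed with $O(\varepsilon^{-(q+1)})$ evaluations in any dimension, serves all decision makers whose rates are integrable and have a given Lipschitz bound. For $q=2$, integrability is automatic (Theorem 3.1).
- For *each* continuously differentiable system of rates that is not integrable, finding an acceptable point to a small fixed accuracy takes $2^{\Omega(n)}$ evaluations (Theorem 4.1). For $q=3$, this can already happen when two decision makers with integrable rates average them.
- For $q=2$, gaps in the objective values can be closed at a cost independent of $n$, and so can gaps in the trade-off multipliers. Closing both along the same sequence, as a continuation method would, takes $2^{\Omega(n)}$ evaluations at a small fixed accuracy (Corollary 3.4 and Theorem 4.2).

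The lower bounds use the hidden path idea of Hirsch, Papadimitriou, and Vavasis [12] for Brouwer fixed points, which was extended to randomized algorithms in [1] and to the Euclidean norm in [18]. Those results concern general vector fields. An exponential bound for a structured class, min-max problems, was obtained in [4] at accuracy inverse polynomial in the dimension. Our fields are combinations of as few as three gradients, with coefficients that are prescribed functions of the three objective values, and our accuracy is constant. To reach this form we use oscillations of the kind introduced by Nash [15].

Section 2 states the problem and the algorithm, which is analyzed in Sect. 3. Section 4 proves the lower bounds, and Sect. 5 contains some conclusions.

## 2 Algorithm description

Consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_q(x)),\qquad q\ge2.$$

We write $J(x)$ for the Jacobian of $F$, $\mathbb B$ for the closed unit ball, $\Lambda$ for the unit simplex of $\mathbb R^q$, $\mathbf 1$ for the vector of ones, and $\Pi_C$ for the projection onto a convex set $C$. Norms are Euclidean or the induced operator norms. Inequalities between vectors are componentwise.

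**Assumption 2.1** Each $f_i$ is twice continuously differentiable, $\|\nabla^2f_i(x)\|\le1$ for all $x$, and $\nabla f_i(x)^\top x>0$ whenever $\|x\|\ge1$.

Other values of the Hessian bound and of the radius reduce to these by scaling. Each $f_i$ has a minimizer in $\mathbb B$. Hence, for $x,x'\in\mathbb B$,

$$\|J(x)\|\le2\sqrt q,\qquad |f_i(x)-f_i(x')|\le2. \tag{1}$$

Moreover, $F(\Pi_{\mathbb B}(x))\le F(x)$ for all $x$. The criticality measure of [9], in dual form, is $\omega(x)=\min_{\lambda\in\Lambda}\|J(x)^\top\lambda\|$. It vanishes exactly at the Pareto critical points.

### 2.1 Preferences and gaps

**Definition 2.1** A *preference* is a Lipschitz continuous map $w:\mathbb R^q\to\Lambda$. A point $x$ is *$\varepsilon$-acceptable* for $w$ if

$$\omega_w(x):=\|J(x)^\top w(F(x))\|\le\varepsilon .$$

At the objective vector $y$, the decision maker regards a small change $d$ as an improvement when $w(y)^\top d<0$. The ratios $w_i(y)/w_j(y)$ are the rates of substitution. Constant preferences correspond to weighted sums.

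Let $H=\mathbf 1^\perp$, and let $P$ be the orthogonal projector onto $H$.

**Definition 2.2** An *indifference surface* of $w$ is a graph $\{u+h(u)\mathbf 1:u\in H\}$, with $h\in C^1(H)$, that is everywhere orthogonal to $w$. Equivalently,

$$\nabla h(u)=-Pw(u+h(u)\mathbf 1). \tag{2}$$

The preference is *integrable* if every point of $\mathbb R^q$ lies on an indifference surface.

Along each line of $H$, equation (2) is a scalar differential equation with a Lipschitz right-hand side. Two indifference surfaces that meet therefore coincide, and the surfaces are ordered by height. For an integrable preference they are the level sets of a scalarization, namely the height at $u=0$. A *favorite* point of a finite list is one whose image lies on the lowest of the surfaces met by the list.

**Definition 2.3** Let $q=2$. An *$\varepsilon$-chain* is a sequence $(x_j,\lambda_j)\in\mathbb R^n\times\Lambda$, $j=0,\dots,m$, with $\lambda_0=(1,0)$, $\lambda_m=(0,1)$, and $\|J(x_j)^\top\lambda_j\|\le\varepsilon$ for all $j$. Its *value gap* is $\max_j\|F(x_{j+1})-F(x_j)\|$, and its *trade-off gap* is $\max_j\|\lambda_{j+1}-\lambda_j\|$.

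A chain leads from an approximately critical point of $f_1$ to one of $f_2$. Its value gap plays the role of the $\Gamma$ metric in [14]. The next lemma shows that the objects we seek always exist.

**Lemma 2.4** *Let Assumption 2.1 hold. Every preference has a $0$-acceptable point in $\mathbb B$. If $q=2$ and $\delta\in(0,1]$, there is a $0$-chain with $O(\delta^{-3})$ elements whose value gap and trade-off gap are both at most $\delta$.*

*Proof* Let $T(x,\lambda)=\Pi_{\mathbb B}(x-J(x)^\top\lambda)$. If $T(x,\lambda)=x$ and $\|x\|=1$, then $x^\top J(x)^\top\lambda\le0$, contrary to Assumption 2.1. Thus every fixed point is interior and satisfies $J(x)^\top\lambda=0$. The first claim follows from Brouwer's theorem applied to $x\mapsto T(x,w(F(x)))$.

Browder's theorem [5] states that the fixed point set of a continuous map $\mathbb B\times[0,1]\to\mathbb B$ has a connected component whose projection is all of $[0,1]$. For $q=2$, connectedness gives a chain in this component with both gaps at most $\delta$. By (1), $F(\mathbb B)\times\Lambda$ is covered by $O(\delta^{-3})$ sets of diameter $\delta$. A shortest such chain has at most two pairs $(F(x_j),\lambda_j)$ in each of them. □

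### 2.2 Scalarization step

Like MOTR, the algorithm keeps a list of nondominated points and decreases a scalarization of quadratic Taylor models in a trust region. It differs in the scalarizations and in the selection of the iterate.

Given $\varepsilon\in(0,1]$ and $K\ge1$, set

$$M=K\sqrt q,\qquad \Delta=\frac{\varepsilon}{20qM},\qquad \eta=\frac{\varepsilon^2}{160qM},\qquad\theta=\frac{\varepsilon}{9\sqrt q}.$$

Let $\mathcal R$ be a maximal $\theta$-separated subset of $\{r:\mathbf 1^\top r=1,\ \|Pr\|\le5\sqrt qM\}$. It is a $\theta$-net of this set, and a comparison of volumes gives $|\mathcal R|\le(91qM/\varepsilon)^{q-1}$. For $\mathbf 1^\top r=1$, define

$$\varphi_r(y)=\max_{\lambda\in\Lambda}\Big\{\lambda^\top(y-F(0))-\frac{\|\lambda-r\|^2}{4M}\Big\},\qquad\Phi_r=\varphi_r\circ F. \tag{3}$$

This is a Chebyshev scalarization, smoothed as in [16]. It is nondecreasing and satisfies $\varphi_r(y+z\mathbf 1)=\varphi_r(y)+z$. Its gradient is the maximizer in (3),

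$$\lambda_r(y)=\Pi_\Lambda\big(r+2M(y-F(0))\big),$$

which is $2M$-Lipschitz in $y$ and $1$-Lipschitz in $r$.

**Algorithm 1**

Set $L_0=\{0\}$. For $k=0,1,2,\dots$:

1. **Active pairs.** For $r\in\mathcal R$, let $V_k(r)=\min_{x\in L_k}\Phi_r(x)$. Call $(x,r)\in L_k\times\mathcal R$ *active* if $\Phi_r(x)\le V_k(r)+\eta$.
2. **Selection.** Choose an active pair with $\|\nabla\Phi_r(x)\|>\varepsilon/2$. If there is none, stop and return the list $L$ of all points that belong to an active pair.
3. **Trial point.** Let $m$ be the vector of quadratic Taylor models at $x$, and let $x^C=x-\Delta\nabla\Phi_r(x)/\|\nabla\Phi_r(x)\|$. Take any $x^+$ with $\|x^+-x\|\le\Delta$ and $\varphi_r(m(x^+))\le\varphi_r(m(x^C))$.
4. **List update.** Evaluate $F$ and its derivatives at $\Pi_{\mathbb B}(x^+)$. Add this point to $L_k$ and remove the dominated points, obtaining $L_{k+1}$.

The algorithm never consults a preference.

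## 3 Convergence analysis

The first lemma is the classical Frobenius criterion (see [8, 20] for its role in utility theory). We include a proof of the global form needed here.

**Lemma 3.1** *If $q=2$, every preference is integrable. For any $q$, a continuously differentiable preference is integrable if and only if*

$$d_2^\top Dw(y)\,d_1=d_1^\top Dw(y)\,d_2\qquad\text{for all }y\text{ and all }d_1,d_2\perp w(y). \tag{4}$$

*Proof* Let $G(u,z)=-Pw(u+z\mathbf 1)$, which is bounded and Lipschitz. For $q=2$, equation (2) is an ordinary differential equation and has a global solution through every point.

Now let $w$ be continuously differentiable, and put $E=\partial_uG+(\partial_zG)G^\top$. The map $a\mapsto\hat a=a+(G^\top a)\mathbf 1$ is an isomorphism from $H$ onto $w^\perp$. Since $\mathbf 1^\top Dw=0$, we have $a_2^\top Ea_1=-\hat a_2^\top Dw\,\hat a_1$. Thus (4) says that $E$ is symmetric. This is necessary, because (2) gives $\nabla^2h=E$.

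Conversely, suppose that $E$ is symmetric and fix $(u_0,z_0)$. For $a\in H$, let $z(t,a)$ be the global solution of $\dot z=G(u_0+ta,z)^\top a$ with $z(0,a)=z_0$. The function $e(t)=\nabla_az-tG(u_0+ta,z)$ satisfies $e(0)=0$ and

$$\dot e=\big((\partial_zG)^\top a\big)e+t(E^\top-E)a=\big((\partial_zG)^\top a\big)e .$$

Hence $e=0$, and $h(u)=z(1,u-u_0)$ solves (2) with $h(u_0)=z_0$. □

**Lemma 3.2** *Under Assumption 2.1, Algorithm 1 takes at most $2|\mathcal R|/\eta$ steps.*

*Proof* In the trust region, $F\le m+\Delta^2\mathbf 1$. Also, $m(x^C)\le F(x)+J(x)(x^C-x)+\frac12\Delta^2\mathbf 1$. The properties of $\varphi_r$ and (1) give

$$\Phi_r(\Pi_{\mathbb B}(x^+))\le\Phi_r(x^+)\le\Phi_r(x)-\frac{\varepsilon\Delta}{2}+\Big(4qM+\frac32\Big)\Delta^2\le\Phi_r(x)-2\eta .$$

Removing dominated points does not change the minimum of any $\Phi_r$ over the list. Since the selected pair is active, $V_{k+1}(r)\le V_k(r)-\eta$, and no other value of $V_k$ increases. By (1), each $V_k(r)$ decreases by at most $2$ in total. □

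The next lemma is the only place where the algorithm's analysis uses integrability.

**Lemma 3.3** *Let $w$ be an integrable $K$-Lipschitz preference, let $x^*$ be a favorite point of a finite list, and let $y^*=F(x^*)$. If $y^*+d\ge F(x)$ for some $x$ in the list, then*

$$w(y^*)^\top d\ge-\frac M2\|Pd\|^2 .$$

*Proof* Let $h$ describe the indifference surface through $y^*$, and set $U(u+z\mathbf 1)=z-h(u)$. By (2),

$$\nabla U(u+z\mathbf 1)=w(u+h(u)\mathbf 1)\ge0 .$$

So $U(y^*+d)\ge U(F(x))\ge0=U(y^*)$. Since $\|\nabla h\|^2\le1-1/q$, the map $u\mapsto u+h(u)\mathbf 1$ is $\sqrt q$-Lipschitz. Thus $\nabla U$ depends only on $u$ and is $M$-Lipschitz. It follows that $0\le U(y^*+d)\le w(y^*)^\top d+\frac M2\|Pd\|^2$. □

**Theorem 3.1** *Let Assumption 2.1 hold, $\varepsilon\in(0,1]$, and $K\ge1$. Algorithm 1 makes at most*

$$4\,(91q^{3/2}K)^q\,\varepsilon^{-(q+1)}$$

*evaluations and returns a list $L$ of mutually nondominated points, all with $\omega\le\varepsilon/2$. For every integrable $K$-Lipschitz preference, each favorite point of $L$ is $\varepsilon$-acceptable. If $q=2$, this holds for every $K$-Lipschitz preference.*

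*Proof* The count follows from Lemma 3.2. The bound on $\omega$ follows from the stopping test and the identity $\nabla\Phi_r(x)=J(x)^\top\lambda_r(F(x))$.

Let $x^*$ be a favorite point of the last list $L_k$. Put $y^*=F(x^*)$, $\lambda^*=w(y^*)$, and

$$r^*=\lambda^*-2MP(y^*-F(0)).$$

By (1), $\|Pr^*\|\le5\sqrt qM$, so some $r\in\mathcal R$ has $\|r-r^*\|\le\theta$. We show that $(x^*,r)$ is active.

Maximizing in (3) over the whole hyperplane $\mathbf 1^\top\lambda=1$ gives

$$\psi_r(y)=r^\top(y-F(0))+M\|P(y-F(0))\|^2\ge\varphi_r(y).$$

Take $x\in L_k$ and $\lambda=\lambda_r(F(x))$. By the optimality conditions of the projection onto $\Lambda$, there are $\mu\ge0$ and $z\in\mathbb R$ with

$$\lambda=r+2M(F(x)+\mu-F(0))-z\mathbf 1,\qquad\mu^\top\lambda=0 .$$

Thus $\lambda$ also attains the maximum defining $\psi_r(F(x)+\mu)$, and $\psi_r(F(x)+\mu)=\Phi_r(x)$. With $d=F(x)+\mu-y^*$, Lemma 3.3 yields

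$$\begin{aligned}\Phi_r(x)-\Phi_r(x^*)&\ge\psi_r(y^*+d)-\psi_r(y^*)\\&=\lambda^{*\top}d+(r-r^*)^\top d+M\|Pd\|^2\\&\ge\frac M2\|Pd\|^2-\theta\|Pd\|\ \ge\ -\frac{\theta^2}{2M}\ \ge\ -\eta .\end{aligned}$$

So $(x^*,r)$ is active. In particular $x^*\in L$, and $L$ and $L_k$ have the same favorite points.

Adding a multiple of $\mathbf 1$ to a vector does not change its projection onto $\Lambda$. Hence $\lambda_{r^*}(y^*)=\lambda^*$ and $\|\lambda_r(y^*)-\lambda^*\|\le\theta$. The stopping test now gives $\omega_w(x^*)\le\varepsilon/2+2\sqrt q\,\theta\le\varepsilon$. The last claim follows from Lemma 3.1. □

**Corollary 3.4** *In Theorem 3.1, let $q=2$ and $K=\sqrt2/\delta$, with $\delta\in(0,1]$. From the points of $L$ one can form an $\varepsilon$-chain with trade-off gap at most $\delta$, and also an $\varepsilon$-chain with value gap at most $\delta$.*

*Proof* For the first chain, take acceptable points for a grid of constant preferences.

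For the second, let $A$ consist of the points reachable within $L$ from a point with $\|\nabla f_1\|\le\varepsilon$, by steps that change $F$ by at most $\delta$. The first chain shows that $A$ is not empty. Consider the $K$-Lipschitz preference

$$w(y)=(t(y),1-t(y)),\qquad t(y)=\min\{1,\operatorname{dist}(y,F(A))/\delta\},$$

and an $\varepsilon$-acceptable point $x\in L$. If $x\notin A$, then $t(F(x))=1$, so $\|\nabla f_1(x)\|\le\varepsilon$ and $x\in A$, a contradiction. Hence $x\in A$ and $\|\nabla f_2(x)\|\le\varepsilon$. The steps leading to $x$ give the chain, because $\omega\le\varepsilon$ on $L$. □

*Remark 3.1* The exponent must grow with $q$. Let $f_i(x)=\frac12\|x-e_i/2\|^2$ on $\mathbb R^q$, where the $e_i$ are the coordinate vectors. The constant preference $\lambda$ accepts only points with $\|x-\lambda/2\|\le\varepsilon$. Any list serving all these preferences has $\Omega(\varepsilon^{-(q-1)})$ points.

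## 4 Lower bounds

In this section, an evaluation returns the values and the derivatives of all orders at one point. Algorithms may be randomized and may perform unlimited computation between evaluations. Points that they output count as evaluated. A constant is *absolute* if it does not depend on the dimension or on the instance.

We construct three functions $f,g,\ell$ such that $\nabla f+\ell\nabla g$ is small only near the end of a long hidden curve. Both lower bounds will follow from this construction.

### 4.1 A hidden curve

Fix the following $C^\infty$ functions on $\mathbb R$:

- $\beta$, nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$;
- $\sigma$, with $\sigma(s)=s$ for $s\le\frac12$, $\sigma(s)>0$ for $s>0$, and $\sigma(s)=1$ for $s\ge1$;
- $\zeta_0$, with $\zeta_0(s)=s$ for $s\le2$ and $\zeta_0(s)=0$ for $s\ge4$;
- $\zeta_j(s)=\zeta(s-j)$ for $j\ge1$, where $\zeta(s)=e^{-1/(s(4-s))}$ on $(0,4)$ and $\zeta=0$ elsewhere.

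An *instance of length* $N$, with $N\ge10$ an integer, is a sequence of unit vectors $v_0,\dots,v_{N+5}\in\mathbb R^{n-1}$ such that any six consecutive ones are orthonormal and $|v_i^\top v_j|\le1/20$ for $i\ne j$. It defines the curve

$$\gamma(s)=\sum_j\zeta_j(s)v_j,\qquad-2\le s\le N+6 .$$

At most four coefficients are nonzero at each $s$. Thus $\gamma$ and each of its derivatives have absolute bounds. Note that $\gamma(s)=sv_0$ for $s\le1$.

There is an absolute $c_0\in(0,1]$ with

$$\|\gamma(s)-\gamma(s')\|\ge c_0\min\{|s-s'|,1\}. \tag{5}$$

Indeed, the difference involves at most eight vectors, whose Gram matrix has eigenvalues at least $1-7/20$. Its norm is therefore at least $\frac12\max_j|\zeta_j(s)-\zeta_j(s')|$. Let $s'<s$. If $s\le2$, use $j=0$. Otherwise use the $j\ge1$ with $s-j\in(\frac12,\frac32]$, noting that $\zeta$ is nondecreasing on $(-\infty,2]$ and that $\zeta'$ has a positive minimum on $[\frac14,\frac32]$.

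For a small absolute constant $r_0<c_0/14$, consider the tube

$$\mathcal T=\{\xi=\gamma(s)+\nu:\ -1<s<N+5,\ \ \nu\perp\gamma'(s),\ \ \|\nu\|<7r_0\}.$$

The representation of $\xi\in\mathcal T$ is unique. By (5), a second one would have $|s'-s|\le14r_0/c_0$. On this interval, $s'\mapsto\frac12\|\xi-\gamma(s')\|^2$ has second derivative $\|\gamma'\|^2-(\xi-\gamma)^\top\gamma''\ge c_0^2/2$ if $r_0$ is small, so it has only one critical point.

By the implicit function theorem, $\mathcal T$ is open, and $s$ and $\rho=\frac12\|\nu\|^2$ are smooth functions of $\xi$, with

$$\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\nu^\top\gamma''(s)}\ne0,\qquad\nabla\rho=\nu\perp\nabla s. \tag{6}$$

Repeated differentiation of (6) gives absolute bounds for their derivatives of each order. The ball $\|\xi\|<7r_0$ lies in $\mathcal T$, and there

$$\sigma(s)\nabla s+\nu=sv_0+\nu=\xi. \tag{7}$$

On $\mathcal T$, define

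$$\begin{aligned}b&=2\beta(\|\nu\|/r_0)\,\beta(-s/r_0)\,\beta(s-N)+2\beta(\|\xi\|/r_0),\\ \chi&=\beta\big(\|\nu\|/(3r_0)\big)\,\beta\big({-s}/(3r_0)\big)\,\beta(s-N-2).\end{aligned}$$

Both functions are smooth with compact support in $\mathcal T$, and $\chi=1$ near the support of $b$. For $x=(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$, let

$$Z(x)=\big(t,\ \tfrac12\|\xi\|^2,\ b,\ \chi\rho,\ \chi\sigma(s),\ \chi\cos2\pi s,\ \chi\sin2\pi s\big),$$

where the last five components are zero for $\xi\notin\mathcal T$.

A *template* is a function $G\circ Z$, where $G\in C^\infty(\mathbb R^7)$ is the same for all dimensions and instances. On each ball centered at the origin, a template and each of its derivatives are bounded uniformly over all instances.

A point is *terminal* if $\xi\in\mathcal T$ and $s>N-1$. All other points are *ordinary*, and they form a closed set. The *reference instance*, marked by $\circ$, has $N=10$ and consists of sixteen coordinate vectors of $\mathbb R^{17}$. The next lemma allows compactness arguments on this one instance to produce absolute constants.

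**Lemma 4.1** *For every ordinary point $x$ of any instance, there is an ordinary point $x^\circ$ of the reference instance such that $Z(x)=Z^\circ(x^\circ)$ and the gradients of the seven components have the same Gram matrix at the two points.*

*Proof* We keep $t$ unchanged. If $\xi\notin\mathcal T$, then $\|\xi\|\ge7r_0$. Take $\xi^\circ$ of the same norm and orthogonal to all $v_j^\circ$. It lies outside $\mathcal T^\circ$, so the last five components vanish near both points.

If $\xi\in\mathcal T$, let $k=0$ when $s<6$, and otherwise let $k$ be the integer with $s-k\in[5,6)$. There is a linear isometry from the span of $v_k,\dots,v_{k+5},\xi$ into $\mathbb R^{17}$ that sends $v_{k+j}$ to $v_j^\circ$ for $j=0,\dots,5$. It sends $\gamma,\gamma',\gamma''$ at $s$ to their reference counterparts at $s-k$. The image $\xi^\circ$ of $\xi$ thus has parameter $s-k<6$, the same norm, and the same $\rho$. By (6), the isometry also matches $\nabla s$ and $\nabla\rho$.

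Near both points, the factors involving $N$ equal $1$. If $k>0$, so do $\sigma(s)$ and the factors involving $-s$. The remaining dependence on $s$ has period $1$, and the claim follows. □

The proof of the next lemma uses the standard device of revealing random directions gradually, as in [6].

**Lemma 4.2** *There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$, there is a distribution on instances under which any algorithm making at most $e^{cn}$ evaluations of $Z$ evaluates a terminal point with probability at most $e^{-cn}$.*

*Proof* Let $c_1=\min\{1/20,c_0/8\}$, $c=c_1^2/8$, $T=\lfloor e^{cn}\rfloor$, and $N=10T$. Draw each $v_j$ uniformly among the unit vectors orthogonal to its five predecessors (to all its predecessors if $j<5$). Let $Z^i$ be the map built from $v_0,\dots,v_{10i+5}$ with length $10i$, and set $Z^i=0$ if these vectors do not form an instance.

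Fix the random choices of the algorithm. Simulate it by answering its $i$th query, $x^i=(t^i,\xi^i)$, with $Z^i$. Then $x^i$ depends only on the $v_j$ with $j\le10i-5$. Consider the event $\mathcal E$ on which

$$|v_i^\top v_j|\le c_1\quad(i<j),\qquad|v_j^\top\xi^i|\le c_1\|\xi^i\|\quad(j>10i-5).$$

A uniform unit vector $v$ in dimension $m$ satisfies $|v^\top a|>c_1\|a\|$ with probability at most $2e^{-mc_1^2/2}$, for any fixed $a$ [2, Lemma 2.2]. Apply this conditionally on the earlier vectors, with $m\ge n-6$, to each of the $O(T^2)$ inequalities. For large $n$, the event $\mathcal E$ has probability at least $1-e^{-cn}$.

On $\mathcal E$, the vectors form an instance. For $s\ge10i-1$, the point $\gamma(s)$ involves only vectors $v_j$ with $j>10i-5$, so $|\gamma(s)^\top\xi^i|\le4c_1\|\xi^i\|$. Since $\|\gamma(s)\|\ge c_0$ by (5),

$$\|\xi^i-\gamma(s)\|\ge c_0-4c_1>7r_0 .$$

Hence $Z^i=Z^T$ near $x^i$, and $x^i$ is ordinary for the full instance. By induction on $i$, the simulation coincides with the true run on $Z^T$. Finally, condition the distribution on the vectors forming an instance. This can only increase the probability of $\mathcal E$. □

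### 4.2 Reduction to three functions

We first build a vector field without ordinary zeros from the seven gradients $\nabla Z_i$.

**Lemma 4.3** *There are absolute constants $R_0,\varepsilon_0>0$ and templates $a_1,\dots,a_7$, vanishing for $\|x\|\ge2R_0$, such that $Y=x+\sum_ia_i\nabla Z_i$ satisfies $\|Y\|\ge2\varepsilon_0$ at all ordinary points.*

*Proof* Let $p(t)=2+(t^3-3t)/2$. Then $p\le3$ on $(-\infty,2]$, $p\ge1$ on $[-2,\infty)$, $p>2$ on $(-\sqrt3,0)$, and $p<2$ on $(0,\sqrt3)$. Put

$$\alpha_1=\beta(t+\tfrac52),\qquad\alpha_3=\beta(\tfrac52-t),\qquad\alpha_2=1-\alpha_1-\alpha_3\ge0 .$$

With $S=(Z_6\nabla Z_7-Z_7\nabla Z_6)/(2\pi)=\chi^2\nabla s$, define

$$X=(p(t)-b)\nabla Z_1+\alpha_1\nabla Z_2+(\alpha_2Z_5-\alpha_3)S+(\alpha_2+\alpha_3)\nabla Z_4 .$$

Suppose that $X=0$ at an ordinary point. The $t$-component gives $p(t)=b(\xi)$. If $t\ge-\frac32$, then $b\ge1$, so $\chi=1$ near $\xi$, and the $\xi$-component is

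$$\alpha_1\xi+(\alpha_2\sigma(s)-\alpha_3)\nabla s+(\alpha_2+\alpha_3)\nu .$$

There are three cases.

- If $t\le-\frac32$, then $\alpha_1=1$ and the $\xi$-component is $\xi$. Thus $\xi=0$.
- If $-\frac32\le t\le-\frac12$, then $\alpha_3=0$ and $b>2$, which implies $\|\xi\|<2r_0$. By (7), the $\xi$-component is again $\xi$, so $\xi=0$.
- If $t\ge-\frac12$, then $\alpha_1=0$. By (6), $\nu=0$ and $\alpha_2\sigma(s)=\alpha_3$. This forces $\alpha_2>0$, so $t<\frac32$, and it forces $s\ge0$. As the point is ordinary, $b\ge2$, and therefore $t\le0$. But then $\alpha_3=0$, $s=0$, and $\xi=0$.

In every case $t\le0$ and $\xi=0$. This is impossible, since $b(0)=4>p(t)$.

Choose $R_0$ so that $\|x\|\ge R_0$ implies $|t|\ge3$ or $\xi\notin\mathcal T$. With $\beta_0=\beta(\|x\|/R_0)$, set $Y=\beta_0X+(1-\beta_0)x$. This field has the required form, because $x=Z_1\nabla Z_1+\nabla Z_2$.

For $\|x\|\le R_0$, we have $Y=X$. If $|t|\ge3$, the $t$-component of $Y$ has the sign of $t$. If $\xi\notin\mathcal T$, the $\xi$-component is $(\beta_0\alpha_1+1-\beta_0)\xi$. It vanishes only when $\beta_0=1$ and $\alpha_1=0$, and then the $t$-component is $p(t)\ge1$.

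So $Y$ has no ordinary zero, and $Y=x$ outside a ball. By compactness, $\|Y\|$ has a positive minimum over the ordinary points of the reference instance. Lemma 4.1 transfers this bound to all instances. □

Fast oscillations now replace the seven terms by a single one, up to a gradient and a small error.

**Lemma 4.4** *Let $R=4R_0$. There are templates $f,g,\ell$, with $f=\frac12\|x\|^2$ and $g=\ell=0$ for $\|x\|\ge R$, such that*

$$\|\nabla f+\ell\nabla g\|\ge\varepsilon_0\qquad\text{at all ordinary points.} \tag{8}$$

*Proof* The templates $\vartheta_i=\beta(\|x\|/(2R_0))Z_i$ vanish for $\|x\|\ge R$, and $Y=x+\sum_ia_i\nabla\vartheta_i$.

Start with $f=\frac12\|x\|^2$ and $g=\ell=0$, and treat the pairs $(a,\vartheta)=(a_i,\vartheta_i)$ in turn. For $k\ge1$, define the increments

$$\hat g=\frac{\sin(k^2\vartheta)}k,\qquad\hat\ell=\frac{2a\cos(k^2\vartheta)}k,\qquad\hat f=-\ell\hat g-\frac{a\sin(2k^2\vartheta)}{2k^2}.$$

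They are templates that vanish for $\|x\|\ge R$. Since $\hat\ell\nabla\hat g=a(1+\cos(2k^2\vartheta))\nabla\vartheta$,

$$\nabla(f+\hat f)+(\ell+\hat\ell)\nabla(g+\hat g)=\nabla f+\ell\nabla g+a\nabla\vartheta+\Big[\hat\ell\nabla g-\hat g\nabla\ell-\frac{\sin(2k^2\vartheta)}{2k^2}\nabla a\Big].$$

The quantities $a,\nabla a,\nabla g,\nabla\ell$ do not depend on $k$ and have absolute bounds. An absolute choice of $k$ therefore makes the norm of the bracket at most $\varepsilon_0/7$ everywhere. Add the increments to $f,g,\ell$ and pass to the next pair. After seven steps, $\|\nabla f+\ell\nabla g-Y\|\le\varepsilon_0$, and Lemma 4.3 gives (8). □

### 4.3 Nonintegrable preferences

A violation of (4) at a single point is enough to reproduce the field in (8). Below, $c$ and $n_0$ are the constants of Lemma 4.2.

**Theorem 4.1** *Let $w$ be a continuously differentiable preference that is not integrable. There is $\varepsilon>0$, depending only on $w$, with the following property. For every $n\ge n_0$, there is a distribution on $C^\infty$ problems in $n$ variables satisfying Assumption 2.1 under which any algorithm making at most $e^{cn}$ evaluations finds an $\varepsilon$-acceptable point with probability at most $e^{-cn}$. This holds even if the algorithm knows $w$.*

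*Proof* By Lemma 3.1, there are $y^0$ and $d_1,d_2\perp w(y^0)$ such that the numbers $A_{ij}=d_i^\top Dw(y^0)d_j$ satisfy $A_{21}\ne A_{12}$. Rescale $d_2$ so that $A_{21}-A_{12}=1$. With the functions of Lemma 4.4 and $\tau>0$, set

$$Q=\tfrac12A_{11}\ell^2+A_{12}\ell g+\tfrac12A_{22}g^2,\qquad\tilde F=y^0+\tau(\ell d_1+gd_2)+\tau^2(f-Q)\mathbf 1 .$$

Let $\tilde J$ be the Jacobian of $\tilde F$. As $\mathbf 1^\top w=1$,

$$\tilde J^\top w(\tilde F)=\tau\big(d_1^\top w(\tilde F)\big)\nabla\ell+\tau\big(d_2^\top w(\tilde F)\big)\nabla g+\tau^2\nabla(f-Q).$$

As $\tau\to0$, we have $d_i^\top w(\tilde F)=\tau(A_{i1}\ell+A_{i2}g)+o(\tau)$, uniformly over $\|x\|\le R$ and over all instances. Moreover,

$$\nabla Q=(A_{11}\ell+A_{12}g)\nabla\ell+(A_{12}\ell+A_{22}g)\nabla g .$$

Therefore, with the same uniformity,

$$\tilde J^\top w(\tilde F)=\tau^2\big(\nabla f+\ell\nabla g+o(1)\big).$$

For $\|x\|\ge R$, this holds without the error term, because each component of $\tilde F$ has gradient $\tau^2x$. By (8), $\|\tilde J^\top w(\tilde F)\|\ge\tau^2\varepsilon_0/2$ at all ordinary points once $\tau$ is small.

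Let $F(x)=\tilde F(Rx)$. Its Hessians are $O(\tau)$ on all of $\mathbb R^n$, uniformly over the instances, and $\nabla f_i(x)=\tau^2R^2x$ for $\|x\|\ge1$. Thus Assumption 2.1 holds for a small $\tau$ depending only on $w$. With $\varepsilon=R\tau^2\varepsilon_0/4$, a point $x$ can be $\varepsilon$-acceptable only if $Rx$ is terminal. An evaluation of $F$ can be obtained from one evaluation of $Z$, so Lemma 4.2 completes the proof. □

Together, Theorems 3.1 and 4.1 give the dichotomy.

**Corollary 4.5** *Let $w$ be a continuously differentiable preference, and consider the $C^\infty$ problems satisfying Assumption 2.1. The following statements are equivalent.*

1. *The preference $w$ is integrable.*
2. *For every $\varepsilon\in(0,1]$, an $\varepsilon$-acceptable point can be found deterministically with $O(\varepsilon^{-(q+1)})$ evaluations, independently of $n$.*
3. *For every fixed $\varepsilon>0$, an $\varepsilon$-acceptable point can be found with probability at least $1/2$ using $2^{o(n)}$ evaluations.*

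*Remark 4.1* The order of the exponent in Theorem 4.1 is sharp. If $w$ is $K$-Lipschitz, then $\omega_w$ is $(1+4qK)$-Lipschitz on $\mathbb B$. By Lemma 2.4, searching a net of $\mathbb B$ succeeds with $2^{O(n)}$ evaluations for fixed $w$ and $\varepsilon$.

*Remark 4.2* Let $q=3$ and $\varsigma=1/(1+e^{-y_1})$. The preferences $(\varsigma,1-\varsigma,0)$ and $(0,0,1)$ satisfy (4), so the list of Algorithm 1 serves both. Their average violates (4), as is seen with $d_1=(1,0,-\varsigma)$ and $d_2=(0,1,\varsigma-1)$. Serving the average requires exponentially many evaluations.

### 4.4 Closing the gaps with two objectives

Corollary 3.4 gives two chains, each closing one kind of gap. Lemma 2.4 gives a single chain that closes both, with a length bounded independently of $n$. We now show that such a chain cannot be found efficiently.

**Theorem 4.2** *There is an absolute $\varepsilon>0$ with the following property. For every $n\ge n_0$, there is a distribution on biobjective $C^\infty$ problems in $n+1$ variables satisfying Assumption 2.1 under which any algorithm making at most $e^{cn}$ evaluations has probability at most $e^{-cn}$ of finding an $\varepsilon$-chain whose value gap and trade-off gap are both at most $\varepsilon$.*

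*Proof* Replacing $(\ell,g)$ by $(\ell/C,Cg)$ for a large absolute $C$, we may assume that $|\ell|\le\frac14$ and $|\ell|\max|\beta'|\le\frac12$. Write $\bar x=(x,z)\in\mathbb R^n\times\mathbb R$ and $u=z+\beta(|z|)\ell(x)$. Then $|u-z|\le\frac14$ and $\partial_zu\ge\frac12$. Define

$$F^0=\Big(f-g+\tfrac12(u+1)^2,\ \ f+g+\tfrac12(u-1)^2\Big).$$

For $\lambda=(\frac{1-\mu}2,\frac{1+\mu}2)$, the weighted sum $\lambda^\top F^0$ is

$$W(\bar x,\mu)=f+\mu g+\tfrac12(u^2+1)-\mu u .$$

When $|z|<1$, we have $u=z+\ell$ and $\partial_zW=u-\mu$. Hence

$$\nabla f+\ell\nabla g=\nabla_xW+(\partial_zW)(\nabla g-\nabla\ell)-z\nabla g .$$

By (8), there is an absolute $c_2\in(0,\frac14]$ such that $\|\nabla_{\bar x}W\|\ge2c_2$ whenever $x$ is ordinary and $|z|\le c_2$.

We next shift the objective values on one side of this slab. Let $\Sigma(z)$ be smooth and nondecreasing, equal to $0$ for $z\le-c_2$ and to $1$ for $z\ge c_2$. On the reference instance, consider

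$$D(\bar x,\bar x',\mu)=W(\bar x,\mu)-W(\bar x',\mu),\qquad\mu\in\mathbb R .$$

By Sard's theorem [21], the critical values of this $C^\infty$ function have measure zero. Fix a number $\kappa>0$ that is not a critical value and satisfies $\kappa\max\Sigma'\le c_2$. For every instance, set

$$\tilde F=F^0+\kappa\Sigma(z)\mathbf 1,$$

with components $\tilde f_i$ and Jacobian $\tilde J$. Both $\nabla\tilde f_i(\bar x)-\bar x$ and $\nabla^2\tilde f_i(\bar x)$ have absolute bounds on $\mathbb R^{n+1}$. We claim the following.

(a) If $x$ is ordinary and $|z|\le c_2$, then $\|\tilde J(\bar x)^\top\lambda\|\ge c_2$ for all $\lambda\in\Lambda$.

(b) $\|\nabla\tilde f_1\|\ge\frac18$ for $z\ge0$, and $\|\nabla\tilde f_2\|\ge\frac18$ for $z\le0$.

(c) There is an absolute $c_3>0$ such that, if $x,x'$ are ordinary, $z\le-c_2$, $z'\ge c_2$, and $\lambda,\lambda'\in\Lambda$, then

$$\|\tilde J(\bar x)^\top\lambda\|+\|\tilde J(\bar x')^\top\lambda'\|+\|\tilde F(\bar x)-\tilde F(\bar x')\|+\|\lambda-\lambda'\|\ge c_3. \tag{9}$$

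Claim (a) follows from the choices of $c_2$ and $\kappa$. For (b), note that $\partial_z\tilde f_1\ge(u+1)\partial_zu\ge\frac38$ when $z\ge0$, and that $\partial_z\tilde f_2\le-\frac38+c_2$ when $z\le0$.

By Lemma 4.1, applied separately to $x$ and $x'$, it suffices to prove (c) for the reference instance. There the left-hand side of (9) is continuous and coercive on a closed set, so we need only show that it has no zero. At a zero, $\lambda=\lambda'$ and $\nabla_{\bar x}W$ vanishes at both points. Also, $F^0(\bar x)-F^0(\bar x')=\kappa\mathbf 1$, which means that $D(\bar x,\bar x',\cdot)$ is identically $\kappa$. Thus $D=\kappa$ and all partial derivatives of $D$ vanish, contrary to the choice of $\kappa$. This proves (c).

Let $\tilde\varepsilon<\min\{c_2,\frac18,\frac{c_3}4\}$, and consider an $\tilde\varepsilon$-chain of $\tilde F$ in which every $x$ is ordinary. By (b), it starts with $z<0$ and ends with $z>0$. By (a), it avoids the slab $|z|\le c_2$. Two consecutive elements therefore lie on opposite sides of the slab. By (c), one of the two gaps exceeds $\tilde\varepsilon$.

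Finally, $F(\bar x)=\tau\tilde F(R_1\bar x)$ satisfies Assumption 2.1 for a large absolute $R_1$ and a small absolute $\tau$. This scaling changes gradients and value gaps by absolute factors. Hence, for a small absolute $\varepsilon$, every $\varepsilon$-chain of $F$ with both gaps at most $\varepsilon$ contains a point $(x,z)$ for which $R_1x$ is terminal. Lemma 4.2 completes the proof. □

*Remark 4.3* The same problems limit what a middle point strategy such as that of [14] can guarantee. By (b), the hyperplane $z=0$ separates the critical points of $f_1$ from those of $f_2$. The connected set in the proof of Lemma 2.4 must cross it, so it contains a Pareto critical point. By (a), finding even an approximate one takes exponentially many evaluations.

## 5 Conclusions

We measured the completeness of a computed Pareto front by the decision makers for whom it contains a first-order acceptable point. Under Assumption 2.1, one trust-region list, whose cost does not depend on the dimension, serves all integrable preferences with a given Lipschitz bound. No algorithm of subexponential cost can serve any other continuously differentiable preference at every fixed accuracy. Thus a list can serve every decision maker with the given Lipschitz bound when there are two objectives. With three or more, the continuously differentiable preferences that can be served are exactly those that come from a scalarization.

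Even with two objectives, one must in general choose between closing the gaps in the values and closing the gaps in the trade-offs of a chain. All these statements concern the worst case and first-order conditions, and they do not assert global Pareto optimality. The best exponent of $1/\varepsilon$ in Theorem 3.1 lies between $q-1$ and $q+1$ and is not determined here.

## References

1. Babichenko, Y.: Query complexity of approximate Nash equilibria. J. ACM **63**, 36 (2016)
2. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press (1997)
3. Bergou, E., Diouane, Y., Kungurtsev, V.: Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979 (2020)
4. Bernasconi, M., Castiglioni, M., Celli, A., Hollender, A.: Min-max optimization requires exponentially many queries. arXiv:2605.13806 (2026)
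5. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
6. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
7. Cristofari, A., De Santis, M., Lucidi, S., Liuzzi, G.: Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929 (2025)
8. Debreu, G.: Smooth preferences. Econometrica **40**, 603–615 (1972)
9. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)
10. Geoffrion, A.M., Dyer, J.S., Feinberg, A.: An interactive approach for multi-criterion optimization, with an application to the operation of an academic department. Manag. Sci. **19**, 357–368 (1972)
11. Hillermeier, C.: Generalized homotopy approach to multiobjective optimization. J. Optim. Theory Appl. **110**, 557–583 (2001)
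12. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)
13. Lapucci, M., Mansueto, P., Pucci, D.: Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450 (2024)
14. Mohammadi, A., Custódio, A.L.: A trust-region approach for computing Pareto fronts in multiobjective optimization. Comput. Optim. Appl. **87**, 149–179 (2024)
15. Nash, J.: $C^1$ isometric imbeddings. Ann. Math. **60**, 383–396 (1954)
16. Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
17. Roy, A., So, G., Ma, Y.-A.: Optimization on Pareto sets: on a theory of multi-objective optimization. arXiv:2308.02145 (2023)
18. Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: Proceedings of FOCS 2016, pp. 258–265 (2016)
19. Sampaio, P.R.: Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025)
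20. Samuelson, P.A.: The problem of integrability in utility theory. Economica **17**, 355–385 (1950)
21. Sard, A.: The measure of the critical values of differentiable maps. Bull. Amer. Math. Soc. **48**, 883–890 (1942)
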